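# How Much Does Momentum Accelerate the Last Iterate of SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with Momentum (SGDM) is the default way of speeding up SGD, but how much it can gain on general convex problems has remained unclear. We determine the gain, up to subpolynomial factors, for the anytime last iterate on smooth stochastic problems. Let $L$ be the smoothness constant, $D$ the initial distance and $\sigma$ the noise level. To reach and keep the statistical rate $\sigma D/\sqrt t$, SGD needs $(LD/\sigma)^2$ iterations, while Nesterov's method needs $(LD/\sigma)^{2/3}$. We prove that the answer for SGDM is $(LD/\sigma)^{1+o(1)}$. The lower bound uses one problem that defeats all stepsize, momentum and shrinking sequences simultaneously, including adaptive and randomized ones. The matching upper bound is a randomized schedule with error $\tilde O(LD^2/t^{3/2}+\sigma D/\sqrt t)$ at all times. With $N$ samples, the critical batch size of SGDM is therefore $N^{2/3+o(1)}$, strictly between the $N^{1/2}$ of SGD and the $N^{3/4}$ of Nesterov's method.

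## 1 Introduction

Momentum is usually run without projections, and its last iterate is returned. Li, Liu and Orabona (2021) asked whether, used in this way, it has a provable advantage over SGD on general convex functions. For Lipschitz functions they found a logarithmic one. Constant momentum loses a factor $\ln T$, while increasing momentum with shrinking updates is optimal without knowledge of $T$.

On smooth functions, polynomial factors are at stake. The statistical term $\sigma D/\sqrt t$ cannot be improved, so methods differ in their *burn-in*, the number of iterations after which this term describes the error. The burn-in also determines how large a minibatch can be without wasting samples.

Throughout, SGDM means the updates
$$
m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=s_tx_t+(1-s_t)x_1-\eta_tm_t, \tag{1}
$$
with $m_0=0$ and scalars $\eta_t\ge0$, $\beta_t,s_t\in[0,1]$. This family contains SGD, the stochastic heavy ball, dual averaging, and the FTRL-based SGDM of Li, Liu and Orabona with scalar stepsizes.

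We begin with the negative result. No choice of the parameters in (1) has a burn-in polynomially shorter than $LD/\sigma$, even if it depends on the objective and on all past and future noise. The hard function has small ripples that would cause no gain of energy in continuous time. A method that moves too fast samples them too sparsely, and the resulting errors amplify the gradient noise.

We then show that the bound is attained by primal averaging with exponentially distributed weights. Thus SGDM is polynomially better than every form of plain SGD, and polynomially worse than Nesterov's method.

Section 2 reviews earlier work and Section 3 gives the assumptions. Section 4 contains the lower bound, Section 5 the matching algorithm, and Section 6 the remaining questions. Two lemmas are proved in the appendices.

## 2 Related Work

**Stochastic momentum methods.** The heavy ball is due to Polyak (1964). On smooth convex functions, its stochastic version is known to match the rate of SGD (Sebbouh, Gower and Defazio, 2021). Large-batch acceleration is known on quadratics (Bollapragada, Chen and Ward, 2022; Pan et al., 2023; Dang, Babanezhad and Vaswani, 2024). Nesterov-type methods attain $LD^2/t^2+\sigma D/\sqrt t$ (Lan, 2012), which permits batches of size $N^{3/4}$ (Cotter et al., 2011).

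**Lower bounds.** With exact gradients, constant parameters cannot accelerate the heavy ball on smooth strongly convex functions (Goujaud, Taylor and Dieuleveut, 2025). Ma and Zhang (2026) prove a fixed-horizon bound $\Omega(T^{-(1+\sqrt5)/2}/\ln T)$ for deterministic predetermined schedules with heavy-ball momenta in $[0,1)$. Their function depends on the schedule, and their theorem excludes adaptive and randomized rules. For Lipschitz functions, Kornowski and Shamir (2026) show that anytime schedules for SGD lose a polylogarithmic factor.

**Acceleration beyond quadratics.** The closest upper bound is by He and Zhang (2026), who obtain $O(t^{-3/2})$ with exact gradients by randomizing the evaluation times. That idea and that exponent are theirs. Section 5 uses a different schedule and potential to obtain the stochastic bound. Orvieto (2026) accelerates the heavy ball under higher-order smoothness by means of modified Verlet energies, a viewpoint that we also use.

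| Method | Parameters | Burn-in, up to subpolynomial factors | Reference |
|---|---|---|---|
| SGD | any rule | at least $(LD/\sigma)^2$ | Theorem 1 |
| SGDM | any rule | at least $LD/\sigma$ | Theorem 1 |
| SGDM | random, predetermined | at most $LD/\sigma$ | Theorem 2 |
| Nesterov | deterministic | at most $(LD/\sigma)^{2/3}$ | Lan (2012) |

## 3 Problem Set-up

**Notation.** We work in a separable Hilbert space, so all rates are dimension-free. We write $\mathbb E_t$ for expectation given the past and $\mathrm i$ for the imaginary unit.

**Setting.** The function $f$ is convex, with minimum $f^\star$ attained at a point $x^\star$ such that $\|x_1-x^\star\|\le D$. The oracle returns $g_t=\nabla f(x_t)+\xi_t$ with $\mathbb E_t\xi_t=0$. We assume:

- **(H1)** $\nabla f$ is $L$-Lipschitz.
- **(H2)** $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

An *anytime* guarantee bounds $f(x_t)-f^\star$ for all $t$ simultaneously, with a given probability.

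## 4 Lower bound for SGDM

By rescaling, let $L=D=1$ and $x_1=0$. Fix $\varepsilon\in(0,1)$ and an integer $K\ge1$. Put
$$
\delta=\frac{\varepsilon}{200},\quad \Gamma=\sigma^{-\delta},\quad \omega=\frac1\Gamma,\quad \ell=\ln\frac1\sigma,\quad K_p=\lceil\Gamma^3\rceil^pK,\quad \lambda_p=\frac{16\Gamma\sigma}{\sqrt{K_p}},\quad \rho=\frac1{\sigma\sqrt{K_2}} .
$$
Here and in the appendices, constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$, and $\sigma$ is small enough in terms of $\varepsilon$. *Polynomially bounded* means at most $\sigma^{-C}$.

**The amplifier.** Let $J=\lceil4/\delta\rceil$, $\alpha=1-\delta$, and $\omega_j=\omega^{(j+1)/2}$ for $1\le j\le J$. Given $r\in(0,1]$ and $o\in\{0\}\times\{0,1,2,3\}^{J-1}$, put $F=\omega^3r$ and
$$
\mathcal B=\{b\in o+4\mathbb Z^J:\ b_1=0,\ 2\le\|b\|_\infty\le\zeta/\omega\},
$$
where $\zeta>0$ is a small constant fixed in Appendix B.

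The variables are a *clock* $w\in\mathbb R^J$ and an *oscillator* $u=(u_0,(u_b)_{b\in\mathcal B})\in\mathbb R\oplus(\ell_2)^{\mathcal B}$. Write $q_j=\omega_jw_j/\omega$, and let $u^b$ be $u$ with block $b$ set to zero. We need three auxiliary maps:

- A smooth $\chi:\mathbb R^J\to[0,1]$, equal to $1$ on $[-1,1]^J$ and supported in $[-\frac32,\frac32]^J$.
- A map $\operatorname{clip}:\ell_2\to\ell_2$, equal to the identity on the unit ball and bounded together with its first two derivatives.
- A map $\Phi$ into $\ell_2$ with $\langle\Phi(u),\Phi(u')\rangle=(1+\|u-u'\|^2)^{-\alpha/2}$. It exists because this kernel is a mixture of Gaussian kernels, hence positive definite (Schoenberg, 1938).

Define
$$
f_{r,o}(w,u)=\frac{\omega^2}2\big(\|q\|^2+\|u\|^2\big)+\psi(q,u),\qquad
\psi=Fr\sum_{b\in\mathcal B}\chi(q-b)\,\big\langle\operatorname{clip}(u_b/r),\Phi(u^b/r)\big\rangle .
$$

**Claim 1.** *The function $f_{r,o}$ is convex and $1$-smooth, $f_{r,o}(0)=0$, and $f_{r,o}(w,u)\ge\omega^2\|u\|^2/4$.*

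*Proof.* The kernel formula gives $\|\Phi(u+d)-\Phi(u)\|\le\|d\|$ and $\|\Phi(u+d)+\Phi(u-d)-2\Phi(u)\|\le C\|d\|^2$. So $\Phi$ has a bounded Lipschitz derivative. The summands of $\psi$ have disjoint supports, hence $\nabla\psi$ is Lipschitz in $(q,u)$ with constant $CF/r\le\omega^2/2$. Finally, $\psi$ vanishes near $q=0$, and $w\mapsto q$ is a linear contraction. ∎

**The hard problem.** Let $\nu$ be the probability measure on $(0,1]$ with mass $1/4$ at each of $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$, plus the density $1/(2z\ln^2(e/z))$. A *module* is the direct sum of:

- the quadratic $x\mapsto\frac12\int z^2x(z)^2\,d\nu$ on $L^2(\nu)$;
- the functions $\theta^2f_{r,o}(\cdot/\theta)$, for every $o$, every power of two $r\in[\sigma,1]$, and every signed power of two $\theta$ with $|\theta|\in[\sigma^4,1]$.

Let $e_*$ have $w=(1,\dots,1)$, $u_0=1$ and all $u_b=0$. Let $e$ be the unit vector of the module that equals the constant $1/\sqrt2$ in $L^2(\nu)$ and $\kappa e_*$ in each amplifier. Then $\kappa^2\ge c/\ell^2$.

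The objective $f$ is the direct sum of $\lceil K_2^2/\sigma\rceil$ modules and the two scalar functions $\frac{\lambda_p}2(\cdot-1/\sqrt2)^2$, $p=1,2$. The noise is i.i.d.: $\xi_t=\pm\sigma e$ in a uniformly random module, with a uniform sign. Thus (H1) and (H2) hold with $L=D=1$, and $f^\star=0$.

**Theorem 1 (Lower bound for SGDM).** *For every $\varepsilon\in(0,1)$ there is $\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$ and $K\le\sigma^{-(1-\varepsilon)}$. With probability at least $1-\sigma$, every parameter sequence in (1) has a time $t\in[K,\sigma^{-\varepsilon}K]$ at which*
$$
f(x_t)-f^\star\ \ge\ \sigma^{-\varepsilon/200}\cdot\frac{\sigma}{\sqrt t}.
$$
*For plain SGD ($\beta_t=0$, $s_t=1$), the same holds for all $K\le\sigma^{-(2-\varepsilon)}$.*

The event in the theorem is that $\xi_1,\dots,\xi_{K_2}$ fall in different modules. It does not involve the parameters, so line searches and adaptive rules are covered.

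On this event, by symmetry, the values $f(x_t)$ for a fixed schedule do not depend on the noise. For a deterministic schedule the bound therefore also holds for $\mathbb Ef(x_t)$, up to a factor $2$. In that case the problem can be made finite-dimensional, by restricting it to the span of $x^\star$, the noise vectors and the finitely many possible gradients.

### Proof of Theorem 1

Work on the event above, and suppose that
$$
f(x_k)<\Gamma\sigma/\sqrt k\qquad\text{for all }K\le k\le K_2. \tag{2}
$$
Each module stays at $0$ until it receives a noise vector, and receives no further noise up to time $K_2$. The quadratic parts will force the schedule to contain a long stretch of nearly undamped oscillation. The amplifiers will then violate (2).

On the quadratic $z^2x^2/2$, let $R_{ik}(z)$ be the change in $x_k$ caused by adding $-1$ to $g_i$. Put $P_{jk}=\sum_{j\le i<k}R_{ik}$ and $d_{jk}=P_{jk}(0)$. By linearity,
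$$
P_{jk}(z)=\sum_{j\le l<k}R_{lk}(0)\big(1-z^2P_{jl}(z)\big),\qquad R_{lk}(0)\ge0. \tag{3}
$$
The $L^2(\nu)$ components and (2) give, for $K\le k\le K_2$,
$$
\int z^2\sum_{i<k}R_{ik}(z)^2\,d\nu\le\frac{4\Gamma}{\sigma\sqrt k}\le\Gamma^5\rho. \tag{4}
$$

**Lemma 1.** *Let $\Lambda=K_2\rho$. Then $d_{K_1K_2}\ge\Lambda\Gamma^{-5}$, and $d_{Kk}\ge\Lambda\Gamma^{-5}$ for $K_1\le k\le K_2$. Moreover, $d_{Kk}\le\Lambda\Gamma^6$ for all $k\le K_2$.*

*Proof.* Let $p\in\{1,2\}$, $z^2=\lambda_p$ and $K_p\le k\le K_2$. The $p$-th scalar component has error $z^2(1-z^2P_{1k})^2/4$, so (2) gives $z^2P_{1k}\ge1/2$.

By (4) and Cauchy–Schwarz, the indices $i<K_{p-1}$ contribute at most $16\Gamma\sqrt{K_{p-1}/K_p}\le1/4$ to $z^2P_{1k}$. The same estimate gives $|z^2P_{K_{p-1}l}|\le17\Gamma^{7/4}$ for $l\le K_2$. By (3),
$$
d_{K_{p-1}k}\ge c\,\Gamma^{-7/4}/\lambda_p\ge\Lambda\Gamma^{-5}.
$$

Now let $d^*=\max_{k\le K_2}d_{Kk}$. For $z^2\le1/(4d^*)$, induction in (3) gives $|P_{Kl}|\le2d^*$ for all $l$, and hence $P_{Kk}\ge d^*/2$ at the maximizing $k$. Integrate over $1/(16d^*)\le z^2\le1/(4d^*)$ and use (4). This yields $d^*/\ln^2d^*\le C\Gamma^5\Lambda$, which proves the upper bound. ∎

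This already settles plain SGD. There $R_{t,t+1}=\eta_t$, so (4) gives $\eta_t^2\le C\Gamma^5\rho$ for $K\le t<K_2$. On the other hand, $\sum_{K\le t<K_2}\eta_t=d_{KK_2}\ge K_2\rho\Gamma^{-5}$. Hence $\rho\le C\Gamma^{15}$, which is false when $K\le\sigma^{-(2-\varepsilon)}$.

From now on $K\le\sigma^{-(1-\varepsilon)}$, so
$$
\sigma K_2\le\Gamma^{-193},\qquad\rho\ge\Gamma^{100}. \tag{5}
$$
Condition (2) is open in the parameters, so we may assume $\eta_t,s_t>0$ and $0<\beta_t<1$. Put
$$
a_t=\frac{1-\beta_t}{\prod_{i\le t}\beta_i},\qquad h_t=\eta_t\prod_{i\le t}\beta_i,\qquad \Pi_t=\prod_{i<t}s_i .
$$
Then (1) becomes $v_t=v_{t-1}-a_tg_t$, $x_{t+1}=s_tx_t+h_tv_t$. Also,
$$
R_{ik}(0)=a_i\bar h_{ik},\qquad \bar h_{ik}=\sum_{i\le t<k}h_t\Pi_k/\Pi_{t+1}.
$$

Place *masses* $\mu_t=a_t\Pi_t$ at times $\tau_t$, where $\tau_{t+1}-\tau_t=h_t/\Pi_{t+1}$. Let $\hat x$ interpolate the values $\hat x(\tau_t)=x_t/\Pi_t$ linearly. Its velocity jumps by $-\mu_tg_t/\Pi_t$ at $\tau_t$.

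A run of consecutive masses is called a *string*, as in the theory of Stieltjes and Krein strings. On $z^2x^2/2$ without noise, the state $(\hat x,\hat x'/z)$ evolves by *transfer matrices* of determinant one. At $z=\mathrm i$, the matrix of the whole string acting on $(\hat x,\hat x')$ has nonnegative entries. We write their sum as $2e^{\varphi}$ and call $\varphi$ the *growth* of the string. We are free to rescale $(a,h)$ to $(ca,h/c)$ and to multiply $\Pi$ by a constant.

**Lemma 2.** *For some $n\le K_2$ there is a string of at most $n$ indices in $[K,K_2]$ such that, after rescaling:*

1. *$\Pi$ varies by a factor at most $\sigma^{-10}$;*
2. *its total mass, its length, and all its transfer matrices for $z\in[-1,1]$ are polynomially bounded;*
3. *$\varphi^2\ge n\rho\Gamma^{-42}$.*

*Proof.* *Step 1: controlling the shrinking.* Let $k_0=K_1$, and let $k_{p+1}$ be the first $k\le K_2$ with $\Pi_k\le\sigma^{10}\Pi_{k_p}$. Let $k_P$ be the last index so defined. Call $[k_p,k_{p+1})$ and $[k_P,K_2)$ the *pieces*. We claim that some union $[j,k)$ of at most two adjacent pieces satisfies
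$$
d_{jk}\ge(k-j)\rho\Gamma^{-16}/12 .
$$

Suppose not. Then every such union has $d_{jk}\le\Lambda\Gamma^{-5}/3$, so $P\ge2$ by Lemma 1. With $A_p=\sum_{K\le i<k_p}a_i$, we have for $p<P$
$$
d_{Kk_{p+1}}\le\sigma^{10}d_{Kk_p}+A_p\bar h_{k_pk_{p+1}}+d_{k_pk_{p+1}} .
$$
Lemma 1 then gives $A_p\bar h_{k_pk_{p+1}}\ge\Lambda\Gamma^{-5}/3$. Consequently,
$$
\sum_{p=1}^{P-1}d_{k_{p-1}k_{p+1}}\ge\sum_{p=1}^{P-1}(A_p-A_{p-1})\bar h_{k_pk_{p+1}}\ge\frac{\Lambda\Gamma^{-5}}3\cdot\frac{A_{P-1}-A_0}{A_{P-1}} .
$$
Since $d_{k_{P-1}K_2}\le\Lambda\Gamma^{-5}/3$, the indices in $[K_1,k_{P-1})$ contribute at least $\Lambda\Gamma^{-5}/2$ to $d_{KK_2}\le\Lambda\Gamma^6$. As $\bar h_{iK_2}$ is nonincreasing in $i$, the last fraction is at least $\Gamma^{-11}/2$. The intervals in the sum contain at most $2K_2$ indices in total, so one of them satisfies the claim. This is a contradiction.

*Step 2: controlling the masses.* Partition the interval just found into the sets $I_p=\{t:2^p\le\sum_{i=j}^ta_i<2^{p+1}\}$. For nonempty $I_p$, let $[j',k')=I_{p-1}\cup I_p$. For $t\in I_p$, at least half of $\sum_{i=j}^ta_i$ comes from $i\ge j'$. So the numbers $d_{j'k'}$ add up to at least $d_{jk}/2$, and each index is used at most twice.

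Replace $[j,k)$ by the best of these intervals, and write $n=k-j$, $d=d_{jk}$. Then
$$
d\ge n\rho\Gamma^{-17}.
$$
Since $h_t\sum_{K\le i\le t}a_i\le d_{K,t+1}$, on this interval $(\sum a_t)(\sum h_t)\le4K_2\Lambda\Gamma^6$. Rescale so that the two sums are equal.

The interval meets at most two pieces, which gives at most two strings with property 1. Normalize $\Pi=1$ at the start of each. Their masses and lengths are polynomially bounded.

By (4) and the Nikolskii and Markov inequalities for polynomials, each $R_{il}$ with $l\in[K,K_2]$ is polynomially bounded on $[-1,1]$. A solution on the string satisfies
$$
\hat x(\tau_l)=\hat x^0(\tau_l)-z^2\sum_{i<l}\frac{\Pi_i}{\Pi_l}R_{il}(z)\,\hat x^0(\tau_i),
$$
where $\hat x^0$ is the affine function with the same initial data. Summing the velocity jumps bounds $\hat x'/z$ as well. This proves property 2.

*Step 3: growth.* By (3), $P_{jk}$ is a polynomial in $-z^2$ with nonnegative coefficients. So $P_{jk}(\mathrm iy)\ge d$ for real $y$, and $|P_{jk}(z)|\le P_{jk}(\mathrm i)$ for $|z|\le1$.

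Take $y=\Gamma^{12}/\sqrt d$, which is small by (5). On $(0,1]$, the Poisson kernel $\mathcal P$ of the point $\mathrm iy$ is at most $C\ell^2$ times the density of $\nu$. Hence (4) gives
$$
\int_{-1}^1z^2P_{jk}(z)^2\,\mathcal P(z)\,dz\le C\ell^2n\Gamma^5\rho\le\Gamma^{23}d .
$$
The function $\ln|zP_{jk}(z)|$ is subharmonic in the upper half-disc, and the semicircle has harmonic measure $O(y)$ from $\mathrm iy$. By Jensen's inequality,
$$
\ln(yd)\le\tfrac12\ln(1+\Gamma^{23}d)+Cy\ln P_{jk}(\mathrm i).
$$
Therefore $\ln P_{jk}(\mathrm i)\ge\sqrt d\,\Gamma^{-12}$.

At $z=\mathrm i$, the matrix of part of a string is entrywise at most that of the whole string. The step following each string has a polynomially bounded matrix. So $P_{jk}(\mathrm i)\le\sigma^{-C}e^{\varphi_1+\varphi_2}$, and one of the strings has growth at least $\sqrt d\,\Gamma^{-12}/3$. ∎

The next lemma improves polynomial bounds to constant ones on a long part of the string. Appendix A contains its proof.

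**Lemma 3.** *After rescaling, the string of Lemma 2 contains a time window of length $T\ge\varphi\Gamma^{-4}$ in which:*

1. *$\Pi_t\in[1-\omega^2,1]$;*
2. *all transfer matrices at $z=\omega_1,\dots,\omega_J$ have norm at most $C$;*
3. *every subinterval has mass at most $C(1+\text{length})$ and length at most $C(1+\text{mass})$.*

In particular, $T^2\ge n\rho\Gamma^{-50}\ge\Gamma^{50}$ and $T\le Cn\le1/\sigma$. The last lemma, proved in Appendix B, shows that such a window amplifies noise when $n\ll T^{4/3}$.

**Lemma 4.** *In this window there are a set $I$ of indices and a time $\tau_*$ between two masses with the following properties. First, $a_i\in[\sigma^2,C]$ for $i\in I$, and $\sum_{i\in I}a_i^2\ge c\omega^2T^2/n$. Second, for each $i\in I$ there is a pair $(r,o)$ used in the module such that, for every $v_0\in[1,2]$, the trajectory $\hat x=(w,u)$ on $f_{r,o}$ leaving $0$ at time $\tau_i$ with velocity $v_0e_*$ satisfies*
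$$
\omega^2\|u(\tau_*)\|^2\ge c\,\omega^8\,T^{4/3}/n .
$$

We can now finish. For $i\in I$, the noise $\xi_i$ launches every amplifier of a new module with velocity $\pm a_i\sigma\kappa e_*$. This equals $\theta v_0e_*$ for one of the available $\theta$ and some $v_0\in[1,2]$.

Add up the bounds of Lemma 4, multiplied by $\theta^2$. A sum of squared norms is convex along each linear segment, so it is at least as large at one of the two masses adjacent to $\tau_*$. By Claim 1, the corresponding iterate satisfies
$$
f(x_k)\ge\sigma^2\Gamma^{-11}\Big(\frac{T^2}n\Big)^{5/3}n^{-1/3}\ge\sigma^2\rho\,\Gamma^{-95}(\sigma K_2)^{-2/3}\ge\sigma^2\rho\,\Gamma^{33}.
$$
But (2) gives $f(x_k)\le\sigma^2\rho\,\Gamma^5$. This contradiction proves Theorem 1. ∎

## 5 Randomized SGDM

To match the lower bound, we use the primal averaging form of momentum (Nesterov and Shikhman, 2015; Cutkosky, 2019; Defazio, 2020). The averaging weights are random, and each gradient receives the mean of its two neighbouring weights.

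> **Algorithm 1: SGDM with exponential weights**
>
> **Input:** $x_1$, $L$, $D/\sigma$, an integer $t_0$.
>
> Let $h_t=\frac1{\ln n}\min\big\{\frac{\sqrt n}L,\frac D{\sigma\sqrt n}\big\}$, where $n=t+t_0$. Set $w_1=x_1$, $\Delta_0=0$, $A_1=(1+t_0)h_1$.
>
> For $t=1,2,\dots$:
> 1. Get $g_t$ at $x_t$. Independently draw an exponential variable $\Delta_t$ with mean $h_t$.
> 2. Set $a_t=(\Delta_{t-1}+\Delta_t)/2$ and $w_{t+1}=w_t-a_tg_t$.
> 3. Set $A_{t+1}=A_t+\Delta_t$ and $x_{t+1}=(A_tx_t+\Delta_tw_{t+1})/A_{t+1}$.

By induction, $A_t(w_{t+1}-x_t)=-\sum_{i\le t}A_ia_ig_i$. So Algorithm 1 is (1) with
$$
s_t=1,\qquad\beta_t=\frac{W_{t-1}}{W_t},\qquad\eta_t=\frac{\Delta_tW_t}{A_tA_{t+1}},\qquad W_t=\sum_{i\le t}A_ia_i .
$$

### 5.1 Convergence Rates for Randomized SGDM

**Theorem 2.** *Assume (H1) and (H2). For each $p\in(0,1)$ there are $t_0$ and $C_p$, depending only on $p$, such that with probability at least $1-p$, Algorithm 1 satisfies*
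$$
f(x_t)-f^\star\le C_p\ln(t+1)\Big(\frac{LD^2}{t^{3/2}}+\frac{\sigma D}{\sqrt t}\Big)\qquad\text{for all }t\ge1.
$$

The two theorems together identify the best exponent.

**Corollary 1.** *Consider anytime guarantees $\tilde O(LD^2/t^{\gamma}+\sigma D/\sqrt t)$ that hold with probability $1/2$ on all problems satisfying (H1) and (H2). The largest $\gamma$ attainable by any rule for choosing the parameters of SGDM is $3/2$. Plain SGD attains no $\gamma>1$.*

They also identify the critical batch size.

**Corollary 2.** *Let $L=D=\sigma=1$, use minibatches of size $B$, and let $N=Bt$ count the samples. With the probability in Theorem 2, Algorithm 1 has error $\tilde O(1/\sqrt N)$ whenever $B\le N^{2/3}$. Conversely, fix $2/3<\gamma_1<\gamma_2<1$. For large $B$ there is a problem on which, with probability tending to one, every run of (1) has error at least $N^{c-1/2}$ at some time with $N^{\gamma_1}\le B\le N^{\gamma_2}$. Here $c>0$ depends only on $\gamma_1,\gamma_2$.*

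Nesterov's method attains $\gamma=2$ in the same anytime sense. Indeed, take $A_1=0$ and $a_t=\Delta_t=\min\{t/(2L),D/(\sigma\sqrt t\ln(t+1))\}$, and evaluate $g_t$ at $(A_tx_t+a_tw_t)/A_{t+1}$. The standard potential $A_t(f(x_t)-f^\star)+\frac12\|w_t-x^\star\|^2$ then has expected increments at most $a_t^2\sigma^2$, and the maximal inequality applies.

### 5.2 Proofs

In this subsection constants are absolute. Let $x^\star=0$, $f^\star=0$, $n=t+t_0$ and $\theta_t=1/(\sqrt n\ln n)$. Let $B_f$ be the Bregman divergence of $f$. Define
$$
G_t=\nabla f(x_t),\qquad z_t=w_t-\tfrac12\Delta_{t-1}G_t,\qquad P_t(s)=\frac{A_tx_t+sz_t-s^2G_t/2}{A_t+s}.
$$
Our potential is
$$
\mathcal E_t=A_tf(x_t)+\tfrac12\|z_t\|^2+\tfrac12\mathbb E_{\Delta'}\big[(A_t+\Delta')B_f(P_t(\Delta'),x_t)\big]-\tfrac14h_t^2\|G_t\|^2,
$$
where $\Delta'$ is an independent exponential variable with mean $h_t$. The last two terms cancel the leading discretization error in expectation. Put $M_t=A_tf(x_t)+\|z_t\|^2+\|x_t\|^2$.

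**Lemma 5.** *If $A_t\asymp nh_t$, then $\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t+C\theta_t^2M_t+C\sigma^2(h_t^2+\Delta_{t-1}^2)$.*

*Proof.* Drop the index $t$, and mark the next values by $+$. Constants in $O(\cdot)$ may be polynomials in $\Delta/h$ and $\Delta'/h$, which have bounded moments. We use $Lh^2/A\le C\theta$, $\|G\|^2\le2Lf(x)$, and
$$
|B_f(x+d,x)-B_f(x'+d',x')|\le2L(\|d\|+\|d'\|)(\|x-x'\|+\|d-d'\|). \tag{6}
$$

*The step without noise.* If $\xi=0$, then $x_+=P(\Delta)$ and $z_+=z-\Delta(G+G_+)/2$. Thus $\|x_+-x\|=O(h\sqrt M/A)$ and $h\|G_+-G\|=O(\theta\sqrt M)$.

Let $\phi(s)=(A+s)f(P(s))$. Convexity gives $\phi'(s)\le\langle\nabla f(P(s)),z-sG\rangle$. Expanding the square,
$$
\tfrac12\|z_+\|^2-\tfrac12\|z\|^2\le-\tfrac\Delta2\big(\phi'(0)+\phi'(\Delta)\big)+\tfrac{\Delta^2}8\|G_+-G\|^2. \tag{7}
$$
Define the operator $Q\phi(s)=\mathbb E\phi(s+\Delta')$, and put
$$
k(s)=\tfrac12(Q\phi-\phi-h\phi')(s)=\tfrac12\mathbb E\big[(A+s+\Delta')B_f(P(s+\Delta'),P(s))\big]-\tfrac{h^2}2\langle\nabla f(P(s)),G\rangle .
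$$
The exponential law gives $(Q-1)\phi=hQ\phi'$ and $\mathbb E[\Delta\phi'(\Delta)]=hQ^2\phi'(0)$. Hence
$$
\mathbb E\Big[\phi(\Delta)-\phi(0)-\tfrac\Delta2\big(\phi'(0)+\phi'(\Delta)\big)\Big]=-\tfrac h2(Q-1)^2\phi'(0)=k(0)-\mathbb Ek(\Delta). \tag{8}
$$

By definition, $\mathcal E=\phi(0)+\frac12\|z\|^2+k(0)+\frac14h^2\|G\|^2$. We claim that
$$
\mathcal E_+=\phi(\Delta)+\tfrac12\|z_+\|^2+k(\Delta)+\tfrac14h^2\|G\|^2+O(\theta^2M).
$$
There are three discrepancies to check.

- The gradient terms differ by $h^2\|G_+-G\|^2/4=O(\theta^2M)$.
- The points $P_+(\Delta')$ and $P(\Delta+\Delta')$ differ by $O(h\theta\sqrt M/A)$, which costs $O(\theta^2M)$ by (6).
- Since $h_+/h=1+O(1/n)$, changing $h$ to $h_+$ costs $O(\theta M/n)=O(\theta^2M)$.

Combining the claim with (7) and (8) gives $\mathbb E\mathcal E_+\le\mathcal E+C\theta^2M$.

*The noise.* Let $\epsilon=a\|\xi\|$. The noise moves $x_+$ by $-\Delta a\xi/A_+$ and $z_+$ by $-a\xi+O(\theta\epsilon)$. In the first two terms of $\mathcal E_+$, the parts linear in $\xi$ have mean zero given $\Delta$. By smoothness and (6), all other changes are $O(\theta\epsilon\sqrt M+\epsilon^2)=O(\theta^2M+\epsilon^2)$. Taking expectations finishes the proof. ∎

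*Proof of Theorem 2.* For large $t_0$, the sequence $h_tn^{-1/2}$ decreases and $h_tn^{3/4}$ increases. Hence $\mathbb EA_t\asymp nh_t$. By the Hájek–Rényi inequality, the probability that $|A_t-\mathbb EA_t|>\mathbb EA_t/2$ for some $t$ is at most
$$
4\sum_t\frac{h_t^2}{(\mathbb EA_{t+1})^2}\le\frac C{t_0}.
$$
Choose $t_0$ so that this is at most $p/2$, and stop the process at the first such time.

Before stopping, convexity of the squared norm gives
$$
\mathbb E_t\|x_{t+1}\|^2\le\Big(1-\frac cn\Big)\|x_t\|^2+\frac Cn\Big(A_tf(x_t)+\|z_t\|^2+\sigma^2(h_t^2+\Delta_{t-1}^2)\Big).
$$
Let $V_t=\mathcal E_t+C_1\|x_t\|^2/\ln^2n$. For large $t_0$ we have $V_t\ge\frac12(A_tf(x_t)+\|z_t\|^2)$, including at the stopping time, because $A_t$ increases. For large $C_1$, the negative drift above absorbs the term $C\theta_t^2\|x_t\|^2$ in Lemma 5. Therefore
$$
\mathbb E_tV_{t+1}\le(1+C\theta_t^2)V_t+C\sigma^2(h_t^2+\Delta_{t-1}^2).
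$$
Here $\sum_t\theta_t^2\le C$, $\sigma^2\sum_th_t^2\le CD^2$ and $V_1\le Ct_0^{3/2}D^2$. The maximal inequality for nonnegative supermartingales gives $\sup_tV_t\le C_pD^2$ for the stopped process, with probability at least $1-p/2$. Dividing by $A_t\ge cnh_t$ proves the theorem. ∎

*Proof of Corollary 1.* Theorem 2 attains $\gamma=3/2$. If $\gamma>3/2$, choose $\varepsilon$ with $(1-\varepsilon)(\gamma-\frac12)>1$ and take $K=\lfloor\sigma^{-(1-\varepsilon)}\rfloor$. For $t\ge K$ the guarantee reads $\tilde O(\sigma/\sqrt t)$, which contradicts Theorem 1 as $\sigma\to0$. For SGD, argue in the same way with $K=\lfloor\sigma^{-(2-\varepsilon)}\rfloor$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 2 with noise level $B^{-1/2}$. For the lower bound, use the construction of Section 4 with that noise level, $K=\lceil B^{1/\gamma_2-1}\rceil$ and a small $\varepsilon$. Multiply the number of modules by $B^2$, divide the scales $\theta$ by $\sqrt B$, and let each sample have noise $\pm e$ in a random module. A minibatch then launches $B$ new modules, each at $1/\sqrt B$ times the former scale. All objective values are unchanged, so Theorem 1 applies. ∎

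## 6 Conclusion

On smooth stochastic convex problems, momentum shortens the burn-in of the anytime last iterate from $(LD/\sigma)^2$ to $LD/\sigma$. No rule for the stepsize, the momentum or the shrinking does polynomially better.

The lower bound uses noise, high dimension, scalar parameters, and accuracy over a range of times. It leaves open a single known horizon, and bounds for randomized schedules that hold only in expectation at each separate time. It would also be interesting to attain Theorem 2 without knowing $L$ and $D/\sigma$.

## Appendix A. Proof of Lemma 3

The argument is a finite, quantitative version of an idea from spectral theory: solutions that do not grow are almost reflectionless (Kotani, 1984; Deift and Simon, 1983).

**Two solutions.** Parametrize the string by $s\in[0,\Sigma]$, the sum of elapsed time and mass. Let $\iota(s)=1$ while a mass is being crossed, and $\iota(s)=0$ otherwise. The state $(x,p)$ solves
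$$
x'=z(1-\iota)p,\qquad p'=-z\iota x .
$$
For an interval $I$ and $\operatorname{Im}z\ge0$, let $(x,p)$ start from $(1,-\mathrm i)$ at its left end. Let $(\tilde x,\tilde p)$ equal $(1,\mathrm i)$ at its right end. Define
$$
Q=\operatorname{Im}(x\bar p),\quad\tilde Q=-\operatorname{Im}(\tilde x\bar{\tilde p}),\quad M=-p/x,\quad\tilde M=\tilde p/\tilde x,\quad W=x\tilde p-p\tilde x .
$$
Then $Q'=\operatorname{Im}z\,(\iota|x|^2+(1-\iota)|p|^2)$, and the analogous formula holds for $-\tilde Q'$. So $Q,\tilde Q\ge1$.

The Wronskian $W=x\tilde x(M+\tilde M)$ is a polynomial in $z$ that does not depend on $s$. Since $Q=|x|^2\operatorname{Im}M$ and $\tilde Q=|\tilde x|^2\operatorname{Im}\tilde M$, we have $|W|^2\ge4Q\tilde Q$. Hence $H_I=\ln|W/2|$ is nonnegative and harmonic, and is the Poisson integral of its values on $\mathbb R$.

By Lemma 2, $H_I=O(\ell)$ on $[-1,1]$. Also $H_{[0,\Sigma]}(\mathrm i)=\varphi\in[\Gamma^{29},\Sigma]$. Comparing Poisson kernels outside $[-1,1]$ gives
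$$
H_I(z)\ge c\operatorname{Im}z\cdot H_I(\mathrm i)-C\ell\qquad(|\operatorname{Re}z|\le\tfrac12,\ \operatorname{Im}z\le1). \tag{9}
$$

Suppose $|z|\le2$ and $1/\operatorname{Im}z$ is polynomially bounded. Integrating the system and using Cauchy–Schwarz gives $2Q\le|x|^2+|p|^2\le\sigma^{-C}Q$. So $|M|$ and $1/\operatorname{Im}M$ are polynomially bounded, and likewise for $\tilde M$.

If $s$ splits $I$ into $I'$ and $I''$, their Wronskians are $x(M+\mathrm i)$ and $\tilde x(\tilde M+\mathrm i)$. Therefore
$$
\ln Q(s)=2H_{I'}+O(\ell),\qquad\ln\tilde Q(s)=2H_{I''}+O(\ell),\qquad H_I=H_{I'}+H_{I''}+O(\ell). \tag{10}
$$

**A sum rule.** From now on the two solutions belong to $[0,\Sigma]$, and $H=H_{[0,\Sigma]}$. Put
$$
\Theta=\ln\frac Q{\tilde Q},\qquad\varrho^2=1-\frac{4Q\tilde Q}{|W|^2}=\frac{|M+\overline{\tilde M}|^2}{|M+\tilde M|^2}.
$$
The function $\Theta$ increases in $s$, and $|(\varrho^2)'|\le\Theta'$. For $y=\operatorname{Im}z$, direct substitution gives
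$$
\varrho^2\Theta'=\Theta'+4y\operatorname{Im}\frac{\iota x\tilde x+(1-\iota)p\tilde p}W,\qquad\partial_zW=\int_0^\Sigma\big(\iota x\tilde x+(1-\iota)p\tilde p\big)\,ds .
$$
The total increase of $\Theta$ is at most $4H$. Hence, for $|\operatorname{Re}z|\le1/2$,
$$
\int\varrho^2\,d\Theta\le4(H-y\partial_yH)=\frac8\pi\int_{\mathbb R}\frac{y^3H(t)}{|t-z|^4}\,dt\le C\ell+Cy^3\varphi. \tag{11}
$$

**Choosing a block.** Let $N=\lceil\Gamma^3\rceil$. By continuity and (10), there are $N$ consecutive blocks $I$ with $H_I(\mathrm i)=\varphi/(2N)$. Fix $y=C_1\ell N/\varphi$ with $C_1$ large, so that $y^3\varphi\le1$.

Let $|\operatorname{Re}z|\le1/2$ and $\operatorname{Im}z\in\{y,2y\}$. By (9) and (10), $\Theta$ increases by at least $1$ on each block. Since $\varrho^2$ is $1$-Lipschitz as a function of $\Theta$, inequality (11) gives
$$
\sum_I\max_I\varrho^4\le C\ell .
$$

Put $\omega_0=0$, $\omega_{J+1}=1/4$, and $z_j=\omega_j+2\mathrm iy$ for $0\le j\le J+1$. Let $\nu'$ consist of unit masses at the $z_j$ and the density $\sum_j(|t-\omega_j|+y)^{-1}$ on the segment $\{t+\mathrm iy:|t|\le1/2\}$. Its total mass is $O(\ell)$.

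By Hölder's and Markov's inequalities, more than half of the blocks satisfy
$$
\int\max_I\varrho\ d\nu'\le C\ell^{5/4}N^{-1/4}\le\tfrac12. \tag{12}
$$
On more than half of the blocks, $\ln\Pi$ varies by at most $30\ell/N\le\omega^2$. Choose a block with both properties. Property 1 follows by normalizing $\Pi$.

**Comparing frequencies.** Fix $s$ in this block. The function $g=(M+\tilde M)/\mathrm i$ has positive real part, and $|\arg g|\le\frac\pi2\varrho$. The Schwarz formula in the half-plane $\operatorname{Im}z>y$ gives
$$
\ln\frac{g(z_j)}{g(z_0)}=\frac1\pi\int_{\mathbb R}\arg g(t+\mathrm iy)\Big(\frac1{t-\omega_j-\mathrm iy}-\frac1{t-\mathrm iy}\Big)dt=O(1),
$$
where (12) controls the range $|t|\le1/2$.

Since $\varrho(z_j)\le1/2$, both $\operatorname{Im}M$ and $\operatorname{Im}\tilde M$ are comparable to $|g|$ at $z_j$. At $z_0$ we have $M=\mathrm iZ(s)$ with $Z(s)>0$. So $\operatorname{Im}M(z_j)\asymp Z(s)$.

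The pair $-1/M,-1/\tilde M$ has the same $\varrho$, and the same argument gives $\operatorname{Im}(-1/M(z_j))\asymp1/Z(s)$. Thus, at every $z_j$,
$$
|x|^2\asymp Q/Z,\qquad|p|^2\asymp QZ,
$$
and likewise for the right solution.

**The window.** Take a part of the block on which $\Theta(z_0)$ increases by exactly $1$. At $z_0$, both $|x|$ and $|p|$ increase, $Q=|x||p|$, and $Z=|p|/|x|$. So $Z$ stays within a constant factor of its initial value $Z_0$.

Divide the masses and $p$ by $Z_0$, and multiply the times by $Z_0$. In the new parametrization, $|x|^2\asymp|p|^2\asymp Q$ and $\Theta'\asymp y$ at every $z_j$. The part therefore has parameter length $\asymp1/y$, and on it $Q$ varies by a bounded factor.

Let $\Psi$ be the real matrix whose columns are the real and imaginary parts of $(x,p)$ at $z_j$. After normalization, $\Psi$ and $\Psi^{-1}$ are bounded. Moreover, $\Psi$ solves the system at the real frequency $\omega_j$ up to an error $O(y)$. If $\Xi$ is the transfer matrix at $\omega_j$, then $\|(\Psi^{-1}\Xi)'\|\le Cy\|\Psi^{-1}\Xi\|$. Gronwall's inequality proves property 2, also for the frequency $1/4$.

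At frequency $1/4$, take the solution that starts the window at $(1,-\mathrm i)$. It has $Q=1$ and $|x|\asymp|p|\asymp1$. So $\arg x$ decreases in proportion to the elapsed time, and $\arg p$ in proportion to the elapsed mass, up to constants. Their difference stays in $(0,\pi)$. This proves property 3, and shows that $T\asymp1/y$. Hence $T\ge\varphi\Gamma^{-4}$. ∎

## Appendix B. Proof of Lemma 4

Choose a power of two $r\in[\frac12T^{-1/3},T^{-1/3}]$. We first analyze an arbitrary launch time $\tau_i$ and shift $o$. At each later mass, the velocity receives its linear jump and the additional impulse $-\mu_t\nabla\psi(\Pi_t\hat x)/\Pi_t$.

**The unperturbed clock.** Let $S_j$ be the solution at frequency $\omega_j$ with $S_j(\tau_i)=0$ and $S_j'(\tau_i+)=1$. Without $\psi$, the clock would be $q_j^0=v_0\omega_jS_j/\omega$.

By Lemma 3, the vector $(\omega_jS_j,S_j')$ has norm $\asymp1$, and the jumps of $S_j'$ are $O(\omega_j)$. So there is $c_1>0$ with the following property. If $\omega_j|S_j(\tau)|\le c_1$, then within distance $c_1/\omega_j$ of $\tau$ the function $S_j$ is monotone and $|S_j'|\ge c_1$. Set $\zeta=c_1/2$. We claim that
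$$
\|q^0(\tau)\|_\infty\le2\zeta/\omega,\quad\|q^0(\tau)-q^0(\tau')\|_\infty\le4\quad\Longrightarrow\quad|\tau-\tau'|\le4/c_1. \tag{13}
$$
Indeed, $|\tau-\tau'|\le T\le c_1/\omega_J$. If $|\tau-\tau'|\le c_1/\omega_j$, monotonicity improves this to $4\omega/(c_1\omega_j)$. For $j\ge2$ the latter is at most $c_1/\omega_{j-1}$. Descending to $j=1$ proves (13).

**Visits.** We prove by induction over the masses that
$$
\|\Pi_tq(\tau_t)-q^0(\tau_t)\|_\infty\le1/4. \tag{14}
$$
While (14) holds, (13) shows that all masses at which $\Pi_tq$ lies in the support of $\chi(\cdot-b)$ belong to one time interval of bounded length. Call the smallest such interval the *visit* to $b$. Its mass is bounded too.

Different visits are disjoint. Indeed, different supports are at distance at least $1$ in some coordinate $j\ge2$, and these coordinates of $q^0$ move by only $O(\sqrt\omega)$ in bounded time.

Write $S=S_1$, and let $\tilde S$ be the solution at frequency $\omega$ with $\tilde S(\tau_i)=1$ and $\tilde S'(\tau_i+)=0$. Decompose
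$$
u=US+V\tilde S,\qquad u'=US'+V\tilde S'.
$$
An impulse $p$ adds $\tilde Sp$ to $U$ and $-Sp$ to $V$. Initially $\|U\|=v_0$ and $V=0$. We include in the induction that, at the start of each visit,
$$
\|U\|\ge1/2,\qquad\|V\|\le\|U\|/\sqrt\omega, \tag{15}
$$
and that all unvisited blocks $u_b$ are at rest at zero.

**One visit.** During a visit, $|S|\le C$ and $|\tilde S'|\le C\omega$, while $\tilde SS'-S\tilde S'=1$. Hence, for some $\gamma$ with $|\gamma|\asymp1$,
$$
\tilde S=\gamma(1+O(\omega)),\qquad S'=\gamma^{-1}(1+O(\omega)).
$$
For indices $l,m$ in the visit to $b$, put
$$
c_l=\frac{F\mu_l\,\chi(\Pi_lq(\tau_l)-b)}{\Pi_l},\qquad\Phi_l=\Phi\Big(\frac{\Pi_lu^b(\tau_l)}r\Big),\qquad k_{lm}=\langle\Phi_l,\Phi_m\rangle>0,
$$
$$
D_{lm}=\Pi_mu^b(\tau_m)-\Pi_lu^b(\tau_l),\qquad E_b=\sum_{l,m}c_lc_mk_{lm}\le CF^2 .
$$

The new block receives the impulses $-c_l\Phi_l$. So
$$
u_b(\tau_m)=-\sum_{l<m}c_lG_{lm}\Phi_l,
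$$
where $G_{lm}$ is the linear response at frequency $\omega$. We have $0\le G_{lm}\le\tau_m-\tau_l$, because $\omega^2$ times the mass and the length of the visit is less than $1$. In particular $\|u_b\|\le CF<r$, so clipping is inactive.

Differentiating the kernel shows that the other blocks receive, at index $m$, the impulse
$$
-\alpha\,\Pi_m\sum_{l<m}c_lc_mG_{lm}k_{lm}\frac{D_{lm}}{r^2+\|D_{lm}\|^2}. \tag{16}
$$
These impulses do not touch unvisited blocks, and their total norm is $O(F^2/r)=O(\omega^6)$.

Let $U$ denote its value at the start of the visit. By (15), throughout the visit
$$
(u^b)'=U/\gamma+O(\sqrt\omega\|U\|),\qquad\|u^b\|\le C\|U\|/\sqrt\omega .
$$
Let $p_b$ be the decrease of $\Pi$ during the visit, so that $\sum_bp_b\le\omega^2$. It follows that, for $l<m$,
$$
\tau_m-\tau_l\le(1+O(\sqrt\omega))\frac{|\gamma|\,\|D_{lm}\|}{\|U\|}+\frac{Cp_b}{\sqrt\omega}. \tag{17}
$$
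Substituting (17) into (16), the total norm of those impulses is at most
$$
(\alpha+O(\sqrt\omega))\frac{|\gamma|E_b}{2\|U\|}+C\omega^5p_b. \tag{18}
$$

Hence the old blocks of $U$ lose at most $(\alpha+O(\sqrt\omega))\gamma^2E_b+p_b\|U\|^2$ in squared norm. The new block of $U$ is $-\sum_lc_l\tilde S(\tau_l)\Phi_l$. Since all $k_{lm}$ are positive, its squared norm is $(1+O(\omega))\gamma^2E_b$. As $\alpha<1$, the visit ends with
$$
\|U_{\rm new}\|^2\ge(1-p_b)\|U\|^2+cE_b .
$$

**Closing the induction.** Let $E$ be the sum of $E_b$ over completed visits. Iterating the last inequality gives
$$
\|U\|^2\ge(1-\omega^2)(1+cE). \tag{19}
$$
The increments of $V$ in new blocks are mutually orthogonal, with squared norms $O(E_b)$. By (18) and (19), its other increments have total norm $O(\sqrt{1+E})$. So $\|V\|\le C\|U\|$, which proves (15).

For the clock, (17) and $k_{lm}\le\min\{1,(r/\|D_{lm}\|)^\alpha\}$ give
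$$
(\tau_m-\tau_l)k_{lm}\le C(r^\alpha+p_b/\sqrt\omega).
$$
Thus $\|\nabla_q\psi\|\le CF^2(r^\alpha+p_b/\sqrt\omega)$ during the visit. Weighted by the masses and summed over the window, this is at most $CF^2(Tr^\alpha+\omega)\le C\omega^5$, because $Tr^3\le1$ and $r^{-\delta}\le1/\omega$.

By Lemma 3, the resulting change in $q$ is at most $C/\omega$ times this sum. Multiplication by $\Pi_t$ changes $q$ by a further $O(\omega)$. These estimates use only earlier masses, so (14) holds at the next one.

**Choosing the launches.** Let $X_j=|X_j|e^{\mathrm i\vartheta_j}$ be the solution at frequency $\omega_j$ that starts the window in the state $(1,\mathrm i)$. Lemma 3 and conservation of the Wronskian give $|X_j|\asymp1$ and $\vartheta_j'\asymp\omega_j$. Also,
$$
\omega_jS_j(\tau)=|X_j(\tau_i)|\,|X_j(\tau)|\,\sin\big(\vartheta_j(\tau)-\vartheta_j(\tau_i)\big).
$$

Divide the torus of phases $(\vartheta_1,\dots,\vartheta_J)$ into $O(1/\omega)$ boxes, of side at most $c_2\omega$ in the first coordinate and $c_2$ in the others. Here $c_2$ is a small constant.

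The masses of size at least $\sigma^2$ in the first half of the window add up to at least $cT$. Those whose phases lie in some one box therefore add up to at least $c\omega T$. Individual masses are bounded, so we can split them into an earlier set $I$ and a later set $I'$, each of mass at least $c\omega T$. Cauchy–Schwarz gives $\sum_{i\in I}a_i^2\ge c\omega^2T^2/n$.

Fix $i\in I$. For $m\in I'$ we have $|q_1^0(\tau_m)|\le1/4$ and $\|q^0(\tau_m)\|_\infty\le\zeta/(2\omega)$. Let $b(m)$ be a nearest integer point to $q^0(\tau_m)$. By (13), the indices with $\|b(m)\|_\infty\le1$ lie within bounded time of $\tau_i$, so they have bounded mass.

There are only $4^{J-1}$ shifts. So for some $o$, the indices $m\in I'$ with $b(m)\in\mathcal B$ have mass at least $c\omega T$. By (14), the cutoff $\chi$ equals $1$ at each of them. Keeping only the diagonal terms of $E_b$ and using Cauchy–Schwarz,
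$$
E\ge cF^2\omega^2T^2/n\ge c\,\omega^8T^{4/3}/n .
$$

Finally, choose $\tau_*$ in the third quarter of the window so that $\vartheta_1(\tau_*)-\vartheta_1(\tau_i)=\pi/2+O(\omega)$ modulo $2\pi$ for all $i\in I$. This is possible because $\omega T$ is large and these launches share a box. Then $|S(\tau_*)|\ge c/\omega$, so $\tau_*$ lies outside every visit. Since $\|V\|\le C\|U\|$, we obtain $\omega\|u(\tau_*)\|\ge c\|U\|$, and (19) completes the proof. ∎
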